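\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\dist}{dist}

\title{Sparsity and linear rates in regularized optimal transport:
short proofs for a splitting method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two local guarantees that Lindb\"ack, Wang and
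Johansson state for RDROT, their Douglas-Rachford method for regularized optimal
transport. Finite identification of the sparsity pattern follows from one
application of firm nonexpansiveness. It needs a continuity property that the
original proof uses but the original statement omits. Without that property the
statement is false, as we show with a $2\times2$ example. The property holds for
all the regularizers on their list. The linear rate for polyhedral regularizers is
proved as stated, by a scaling argument that needs no non-degeneracy, spectral
analysis or error bound.
\end{abstract}

\section{Introduction}

Many uses of optimal transport (OT) in machine learning call for a transportation
plan with exact zeros. Given probability vectors $p,q$, a cost matrix $C\ge0$ and
a convex regularizer $h$, such a plan can be sought by solving
\begin{equation}\label{eq:ot}
\begin{array}{ll}
\underset{X\in\R_+^{m\times n}}{\text{minimize}} & \ip{C}{X}+h(X)\\
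\text{subject to} & X\ones_n=p,\quad X^\top\ones_m=q.
\end{array}
\end{equation}
Lindb\"ack, Wang and Johansson \cite{LWJ} apply Douglas-Rachford splitting to
\eqref{eq:ot} and call the resulting method RDROT. Their analysis has two
parts. Theorem~1 of \cite{LWJ} says that the iterates have the zeros of their
limit after finitely many steps, provided that $h$ is sparsity promoting, $h$ is
$C^2$ on the open positive orthant, and the limit is non-degenerate. Theorem~2
adds a linear rate when $h$ is also locally polyhedral. Both are deduced from the
theory of partial smoothness, through \cite[Theorem~5.3]{HL} and
\cite[Theorem~5.6]{LFP}.

Two elementary observations can replace that theory. First, transportation plans
are non-negative, so an iterate can miss a zero of the solution on one side only.
A single subgradient, chosen in advance, then supplies a threshold for all the
zero entries at once. Second, in the polyhedral case the iteration looks the same
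at all small scales around its limit, so a strict decrease of the error is
automatically a geometric one.

\subsection{Contributions}
The results are as follows.
\begin{itemize}
\item We prove finite identification (Theorem~\ref{thm:id}) from one inequality.
Of the three conditions that define partial smoothness, we keep only one half of
the continuity condition. The theorem therefore covers every instance for which
the argument of \cite{LWJ} is valid. We check its hypothesis directly for the
regularizers listed in Section~\ref{sec:rot}.
\item We prove Theorem~2 of \cite{LWJ} with no added hypothesis
(Theorem~\ref{thm:rate}). The estimate holds from the first iteration, and it
needs neither smoothness nor non-degeneracy.
\item We show that Theorem~1 of \cite{LWJ} cannot be proved exactly as printed.
Smoothness on the open orthant does not imply partial smoothness, and
Proposition~\ref{prop:counter} gives an instance that meets all the printed
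hypotheses and violates the conclusion.
\end{itemize}

\subsection{Related Work}

Identification under non-degeneracy was studied by Burke and Mor\'e \cite{BM}.
Lewis \cite{Lewis} introduced partial smoothness, and Hare and Lewis \cite{HL}
showed that it yields identification. Later treatments include \cite{DL,QL}. The
shortest general proof that we know, and the one closest to ours, is due to Wu,
Lee and Xie \cite[Lemma~3.5]{WLX}. They suppose that infinitely many iterates
lie off the manifold, normalize their displacements from it, and extract a
limiting direction. They then use the sharpness condition to perturb the limiting
subgradient in that direction, and contradict (hypo)monotonicity. Our proof shares
with theirs the comparison between an iterate and a nearby point of the manifold
that carries a perturbed subgradient. What we add is that one explicit
perturbation serves all iterates. This removes the normalization, the subsequence,
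the contradiction and the sharpness condition. Their lemma, on the other hand,
also covers curved manifolds and nonconvex functions. For separable regularizers,
entrywise threshold arguments are known; see Sun et al.\ \cite{SJNS}, who also
treat Douglas-Rachford splitting. We do not need separability.

There are two established routes to the linear rate. Liang, Fadili and Peyr\'e
\cite{LFP} first prove identification, then linearize the iteration, and finally
analyze the resulting matrix through angles between subspaces. Alternatively, one
can invoke an error bound, such as Robinson's for polyhedral maps \cite{Rob}.
This dispenses with non-degeneracy; see \cite{MLJ} for unregularized OT and
\cite{DILY} for degenerate primal-dual problems. So linear convergence without
non-degeneracy is not new, and our contribution is the proof. It adapts the
classical principle that an asymptotically stable homogeneous system of degree one
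is exponentially stable (see, e.g., \cite{Hahn}). Fixed points need not be
isolated here, so we apply the principle on the set of points attracted to the
given limit.

Our counterexample is built on the function $\sqrt{x^4+y^2}$, which Drusvyatskiy
and Lewis \cite{DL} use to show that minimal identifiable sets need not exist.

\subsection*{Notation}
We write $\ip{X}{Y}=\sum_{ij}X_{ij}Y_{ij}$, and $\|\cdot\|$ is the Frobenius norm.
Inequalities between matrices are entrywise. The function $\iota_{\mathcal S}$ is
$0$ on $\mathcal S$ and $+\infty$ elsewhere, $\partial$ is the convex
subdifferential, and $\relint$ is the relative interior. The distance to the empty
set is $+\infty$. All references to \cite{LWJ} are to the arXiv version of May
2023.

\section{Regularized Optimal Transport}\label{sec:rot}

The regularizers of \cite{LWJ} belong to the following class.

\begin{definition}[\cite{LWJ}]
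A function $h:\R^{m\times n}\to\R\cup\{+\infty\}$ is sparsity promoting if
replacing some entries of its argument by zeros never increases its value.
\end{definition}

The examples given there, which may also be combined with non-negative weights,
are:
\begin{itemize}
\item the zero, quadratic and hypentropic regularizers, which are smooth
everywhere;
\item the group lasso $\lambda\sum_{g\in\mathcal G}\|X_g\|$;
\item the weighted $\ell_1$ norm $\sum_{ij}w_{ij}|X_{ij}|$;
\item the constraints $X_{ij}=0$ on a prescribed set of entries.
\end{itemize}
The sparsity promoting property is what makes the iterations cheap. Our two
theorems do not need it.

\subsection{Douglas-Rachford splitting for OT}

Let $\cX$ be the affine space of matrices with row sums $p$ and column sums $q$,
and put
\[
f=\ip{C}{\cdot}+\iota_{\R_+^{m\times n}}+h,\qquad g=\iota_{\cX}.
\]
As in \cite{LWJ}, the function $f$ is taken to be closed, convex and proper. For a
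stepsize $\rho>0$, RDROT is an efficient implementation of
\begin{equation}\label{eq:rdrot}
X_{k+1}=\prox_{\rho f}(Y_k),\qquad Y_{k+1}=T(Y_k),
\end{equation}
where $T(Y)=Y-\prox_{\rho f}(Y)+\prox_{\rho g}(2\prox_{\rho f}(Y)-Y)$. The map
$\prox_{\rho g}$ is the projection onto $\cX$, so it is affine.

We use the following textbook facts \cite{BC}. The subdifferential is monotone,
that is, $\ip{U-U'}{X-X'}\ge0$ for $U\in\partial f(X)$ and $U'\in\partial f(X')$.
The proximal map is characterized by
\begin{equation}\label{eq:prox}
X=\prox_{\rho f}(Y)\iff Y-X\in\rho\,\partial f(X).
\end{equation}
Both $J=\prox_{\rho f}$ and $J=T$ are firmly nonexpansive,
\begin{equation}\label{eq:firm}
\|J(Y)-J(Y')\|^2\le\ip{J(Y)-J(Y')}{Y-Y'},
\end{equation}
and hence $1$-Lipschitz. Finally, if $T$ has a fixed point, then $Y_k$ converges
to one.

\section{Local analysis of DR-splitting for regularized OT}

Throughout, as in \cite{LWJ}, we consider a run of \eqref{eq:rdrot} that converges
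to a fixed point $Y^\star$ of $T$. Set
\[
X^\star=\prox_{\rho f}(Y^\star),\qquad U^\star=(Y^\star-X^\star)/\rho,
\]
so that $X_k\to X^\star$ and $U^\star\in\partial f(X^\star)$. Let
$\cZ=\{(i,j):X^\star_{ij}=0\}$, and let $E$ be the matrix that equals $1$ on $\cZ$
and $0$ elsewhere. Let $\cM$ be the set of non-negative matrices whose zero
entries are exactly those in $\cZ$.

\subsection{Identification of the sparsity pattern}

The first assumption is the non-degeneracy condition of \cite{LWJ}.

\begin{assumption}\label{as:nd}
$U^\star\in\relint\partial f(X^\star)$.
\end{assumption}

It enters only through the following consequence.

\begin{lemma}\label{lem:slack}
Under Assumption~\ref{as:nd}, there is a $\delta>0$ with
$U^\star+\delta E\in\partial f(X^\star)$.
\end{lemma}

The proof in \cite{LWJ} also relies on $f$ being partly smooth at $X^\star$
relative to $\cM$. This means that (i) $f$ is $C^2$ along $\cM$ near $X^\star$,
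(ii) the affine hull of $\partial f(X^\star)$ is a translate of the normal space
of $\cM$, and (iii) $\partial f$ is continuous at $X^\star$ relative to $\cM$. We
drop (i) and (ii), and keep only the inner semicontinuity in (iii).

\begin{assumption}\label{as:cont}
For each $W\in\partial f(X^\star)$, we have $\dist(W,\partial f(V))\to0$ as
$V\to X^\star$ in $\cM$.
\end{assumption}

Appendix~\ref{app:cont} shows that Assumption~\ref{as:cont} holds automatically
for all the examples of Section~\ref{sec:rot}. It also holds whenever $h$ agrees on
the closed orthant with a $C^1$ function. So if the smoothness hypothesis of
\cite{LWJ} is read as extending to the boundary, no assumption is being added.

\begin{theorem}\label{thm:id}
Under Assumptions~\ref{as:nd} and~\ref{as:cont}, there is a $K\ge1$ such that
$X_k\in\cM$ for all $k\ge K$. That is, from iteration $K$ on, $X_k$ and $X^\star$
have the same zero entries.
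\end{theorem}

The idea is to imitate the case $h=0$, where an entry of $X_{k+1}$ vanishes as soon
as the same entry of $Y_k$ lies below the threshold $\rho C_{ij}$. For general
$h$, the role of $C$ is played by a subgradient close to $U^\star+\delta E$. The
proof is in Appendix~\ref{app:main}.

\subsection{Rate of convergence}

We call $h$ \emph{locally polyhedral} if it agrees near $X^\star$ with a function
whose epigraph is a polyhedron.

\begin{theorem}\label{thm:rate}
Let $h$ be locally polyhedral. Then there is an $r\in(0,1)$ such that
\[
\|X_{k+1}-X^\star\|\le\|Y_k-Y^\star\|\le r^{k-K}\|Y_K-Y^\star\|
\qquad\text{for all }k\ge K\ge0.
\]
If Assumption~\ref{as:nd} also holds, then so does the conclusion of
Theorem~\ref{thm:id}.
\end{theorem}

Taking $K$ to be the identification time gives Theorem~2 of \cite{LWJ}.
Assumption~\ref{as:cont} plays no part here. Like the statement in \cite{LWJ},
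ours does not specify $r$. The longer analysis in \cite{LFP} determines the best
asymptotic factor in the non-degenerate case.

\section{A counterexample}

It is asserted in \cite{LWJ} that $f$ is partly smooth because $h$ is $C^2$ on the
open orthant. But when $X^\star$ has a zero entry, $\cM$ lies in the boundary of the
orthant, where that hypothesis gives no such control. The gap cannot be filled.
Take $m=n=2$, $p=q=(2/3,1/3)$, and
\begin{equation}\label{eq:example}
C=\begin{pmatrix}1&1\\1&1/2\end{pmatrix},\qquad
h(X)=\sqrt{s(X)^2+X_{22}^2}+\sum_{ij}|X_{ij}|,
\end{equation}
where $s(X)=\sum_{(i,j)\ne(2,2)}(X_{ij}-1/3)^2$.

\begin{proposition}\label{prop:counter}
The regularizer in \eqref{eq:example} is finite, convex, sparsity promoting and
$C^\infty$ for $X>0$. For every $\rho>0$, the map $T$ has a unique fixed point
$Y^\star$, Assumption~\ref{as:nd} holds, and $X^\star_{22}=0$. Nevertheless, for
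every $Y_0\ne Y^\star$, we have $X_{k,22}>0$ for infinitely many $k$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Conditions (i) and (ii) hold in this
example, so the one part of partial smoothness that we kept is the part that
fails.

\paragraph{What the printed hypotheses do give}
Under Assumption~\ref{as:nd} alone, the misplaced mass is quadratically small. Put
$U=(Y_k-X_{k+1})/\rho\in\partial f(X_{k+1})$. Lemma~\ref{lem:slack}, monotonicity
and the inequality $4\ip{a}{b}\le\|a+b\|^2$ give
\[
\delta\sum_{(i,j)\in\cZ}X_{k+1,ij}\le\ip{U-U^\star}{X_{k+1}-X^\star}
\le\frac{\|Y_k-Y^\star\|^2}{4\rho}.
\]

\section{Conclusions}

Both local guarantees for RDROT come from firm nonexpansiveness. Applied to the
proximal map, together with non-negativity, it identifies the sparsity pattern.
Applied to the Douglas-Rachford map, together with a rescaling, it gives the linear
rate. The identification theorem of \cite{LWJ} needs a hypothesis on the behavior
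of the regularizer at the boundary of the orthant. The regularizers used in the
experiments of that paper satisfy it, so the correction does not affect those
applications.

\appendix
\section{Theoretical results}

\subsection{Proof of Lemma~\ref{lem:slack}}

Wherever $f(X)$ is finite we have $X\ge0$, and hence $\ip{E}{X-X^\star}\ge0$. The
subgradient inequality for $U^\star$ therefore implies the one for $U^\star-E$, so
$U^\star-E\in\partial f(X^\star)$. Since $U^\star$ is a relative interior point,
the segment from $U^\star-E$ to $U^\star$ can be prolonged beyond $U^\star$ inside
$\partial f(X^\star)$. \qed

\subsection{On the continuity condition of Assumption~\ref{as:cont}}
\label{app:cont}

Suppose that $h(X)=a(X)+b(X)$ for all $X\ge0$ near $X^\star$, where $a$ is $C^1$
near $X^\star$, and $b$ is convex and depends only on the entries in $\cZ$. The
constraints $X_{ij}\ge0$ with $(i,j)\notin\cZ$ are inactive near $X^\star$, so
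there $f-\ip{C}{\cdot}-a$ also depends only on the entries in $\cZ$. For $V\in\cM$
near $X^\star$, the directional derivatives thus satisfy
\[
f'(V;D)=f'(X^\star;D)+\ip{\nabla a(V)-\nabla a(X^\star)}{D}\qquad\text{for all }D.
\]
Hence $\partial f(V)=\partial f(X^\star)+\nabla a(V)-\nabla a(X^\star)$, and
Assumption~\ref{as:cont} follows from the continuity of $\nabla a$.

Every non-negative combination of the examples in Section~\ref{sec:rot} has this
form. The smooth regularizers go into $a$, as do the terms $\|X_g\|$ and $|X_{ij}|$
that are nonzero at $X^\star$. The remaining norm terms and the constraints
$X_{ij}=0$ involve only entries in $\cZ$, and they go into $b$. The groups are
allowed to overlap.

\subsection{Proof of Theorems~\ref{thm:id} and~\ref{thm:rate}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $V_k$ be $X_{k+1}$ with its entries in $\cZ$ set to zero. Then $V_k\to X^\star$,
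so $V_k\in\cM$ for large $k$. By Lemma~\ref{lem:slack} and
Assumption~\ref{as:cont}, for large $k$ we can choose $W_k\in\partial f(V_k)$ with
$W_k\to U^\star+\delta E$. Then $Y_k-\rho W_k\to X^\star-\rho\delta E$, and this
limit is negative on $\cZ$. By \eqref{eq:prox}, we have
$V_k=\prox_{\rho f}(V_k+\rho W_k)$. So \eqref{eq:firm}, applied to the points $Y_k$
and $V_k+\rho W_k$, gives
\[
\|X_{k+1}-V_k\|^2\le\sum_{(i,j)\in\cZ}X_{k+1,ij}\,(Y_k-\rho W_k)_{ij}\le0
\]
for large $k$, because $X_{k+1}\ge0$. Thus $X_{k+1}=V_k\in\cM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The errors $Y_k-Y^\star$ are the iterates of the map $S(D)=T(Y^\star+D)-Y^\star$.
This map is $1$-Lipschitz, and expanding the square shows that \eqref{eq:firm}
implies
\begin{equation}\label{eq:decrease}
\|S(D)\|^2+\|D-S(D)\|^2\le\|D\|^2.
\end{equation}

\emph{Scaling.} Near $X^\star$, the function $f$ is a maximum of finitely many
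affine functions, restricted by finitely many affine inequalities. Its
subdifferential is the convex hull of the active gradients plus the cone of the
active constraint normals (see, e.g., \cite[Example~4.4]{DL}). Whatever is inactive
at $X^\star$ stays inactive nearby. So near $X^\star$, the map $\partial f$ takes
finitely many values, all of them closed subsets of $\partial f(X^\star)$. Those
that do not contain $U^\star$ are at a positive distance from it.

Write $X=\prox_{\rho f}(Y)$ and $U=(Y-X)/\rho\in\partial f(X)$. Both depend
continuously on $Y$, so there is an $\varepsilon>0$ such that
\begin{equation}\label{eq:common}
U,\,U^\star\in\partial f(X)\cap\partial f(X^\star)
\qquad\text{whenever }\|Y-Y^\star\|\le\varepsilon.
\end{equation}
Fix such a $Y$ and a $t\in[0,1]$. The matrix $U_t=U^\star+t(U-U^\star)$ is a
subgradient at both $X$ and $X^\star$. In other words, both points minimize
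$f-\ip{U_t}{\cdot}$, and hence so does $X^\star+t(X-X^\star)$. By \eqref{eq:prox},
\[
\prox_{\rho f}\big(Y^\star+t(Y-Y^\star)\big)=X^\star+t(X-X^\star).
\]
As $\prox_{\rho g}$ is affine, it follows that $S(tD)=tS(D)$ for
$\|D\|\le\varepsilon$. Since $S$ maps this ball into itself, its iterates satisfy
\begin{equation}\label{eq:scale}
S^j(tD)=tS^j(D)\qquad\text{for }\|D\|\le\varepsilon,\ t\in[0,1],\ j\ge1.
\end{equation}

\emph{Contraction.} Let $\cB=\{D:S^j(D)\to0\}$. This set is closed, because
$\limsup_j\|S^j(D)\|\le\|D-D'\|$ for every $D'\in\cB$. A nonzero $D\in\cB$ is not
fixed by $S$, so $\|S(D)\|<\|D\|$ by \eqref{eq:decrease}. Put
$R=\max\{\varepsilon,\|Y_0-Y^\star\|\}$. By compactness, there is an $r\in(0,1)$
such that
\[
\|S(D)\|\le r\|D\|\qquad\text{for all }D\in\cB\text{ with }
\varepsilon\le\|D\|\le R.
\]
If $D\in\cB$ and $0<\|D\|<\varepsilon$, then \eqref{eq:scale} shows that
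$\varepsilon D/\|D\|$ lies in $\cB$ and is contracted by the same factor as $D$. So
the bound holds for all $D\in\cB$ with $\|D\|\le R$. Every error $Y_k-Y^\star$ is
such a $D$, whence $\|Y_{k+1}-Y^\star\|\le r\|Y_k-Y^\star\|$ for all $k\ge0$. The
stated estimate follows, since $\prox_{\rho f}$ is $1$-Lipschitz.

\emph{Sparsity pattern.} By \eqref{eq:common}, $U^\star\in\partial f(X_k)$ for
large $k$. Under Assumption~\ref{as:nd}, Lemma~\ref{lem:slack} and monotonicity
give $\delta\ip{E}{X_k}=\delta\ip{E}{X_k-X^\star}\le0$, so $X_k$ vanishes on $\cZ$.
Its other entries are positive for large $k$, because $X_k\to X^\star$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\emph{The regularizer.} The function $\psi(X)=\sqrt{s(X)^2+X_{22}^2}$ is the
Euclidean norm of the pair $(s(X),|X_{22}|)$ of non-negative convex functions. So
$\psi$ and $h$ are convex, and they are clearly $C^\infty$ for $X>0$. Setting
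$X_{22}$ to zero does not increase $h$. Setting another entry $x$ to zero changes
$s$ by $2x/3-x^2\le|x|$. It therefore raises $\psi$ by at most $|x|$, while it
lowers $\sum_{ij}|X_{ij}|$ by $|x|$. Treating one entry at a time, we see that $h$
is sparsity promoting.

\emph{Subgradients.} Define
\[
X^\star=\frac13\begin{pmatrix}1&1\\1&0\end{pmatrix},\quad
U^\star=\begin{pmatrix}2&2\\2&2\end{pmatrix},\quad
E=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
and put $Y^\star=X^\star+\rho U^\star$ and $F=f-\ip{U^\star}{\cdot}$. For $X\ge0$,
\[
F(X)=\psi(X)-X_{22}/2\ge\psi(X)/2.
\]
Thus $X^\star$ is the unique minimizer of $F$, and
$X^\star=\prox_{\rho f}(Y^\star)$ by \eqref{eq:prox}. For $X\ge0$ we also have
$0\le F(X)-X_{22}/2\le s(X)\le\|X-X^\star\|^2$. It follows that
\begin{equation}\label{eq:at}
\partial F(X^\star)=\{tE:t\le1/2\}.
\end{equation}
This half-line has $0$ in its relative interior, which is
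Assumption~\ref{as:nd}. At any other $X\ge0$ with $X_{22}=0$ we have $s(X)>0$, so
$F'(X;E)=-1/2$. Therefore
\begin{equation}\label{eq:near}
X_{22}=0,\quad X\ne X^\star,\quad W\in\partial F(X)
\quad\Longrightarrow\quad W_{22}\le-1/2.
\end{equation}

\emph{The iteration.} Given $Y$, let $X=\prox_{\rho f}(Y)$ and $D=X-X^\star$. By
\eqref{eq:prox}, we can write $Y-Y^\star=D+G$ with $G\in\rho\,\partial F(X)$. Let
$Q$ be the orthogonal projection onto $\R A$. Since $\cX=X^\star+\R A$ and
$QU^\star=0$, the projection of $2X-Y$ onto $\cX$ is $X^\star+Q(D-G)$. Hence
\begin{equation}\label{eq:T}
T(Y)-Y^\star=QD+(I-Q)G.
\end{equation}
In particular, $T(Y^\star)=Y^\star$.

We claim that each of the equations $T(Y)=Y$ and $T(Y)=Y^\star$ forces
$Y=Y^\star$. By \eqref{eq:T}, the first gives $D\in\R A$ and $G\perp A$, and the
second gives $D\perp A$ and $G\in\R A$. In both cases $\ip{G}{D}=0$, so the
subgradient inequality at $X$ yields $F(X^\star)\ge F(X)$. Thus $D=0$, and
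$G\in\R E$ by \eqref{eq:at}. As $E$ is neither orthogonal nor parallel to $A$, we get
$G=0$, which proves the claim. Consequently, every run converges to $Y^\star$, and
a run with $Y_0\ne Y^\star$ never reaches it.

\emph{Failure of identification.} Suppose that $X_{k+1,22}=0$ for all large $k$,
and write $Y_k-Y^\star=D_k+G_k$ as above. Since $G_k\to0$, \eqref{eq:near} forces
$D_k=0$ for large $k$. Then $Y_k-Y^\star=G_k=t_kE$ by \eqref{eq:at}, and
\eqref{eq:T} becomes
\[
t_{k+1}E=t_k(E-A/4).
\]
The $(1,1)$ entry of this equation gives $t_k=0$. So $Y_k=Y^\star$, which is
possible only if $Y_0=Y^\star$. \qed

\end{document}
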